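# ESTIMATION AND CLUSTERING IN FINITE MIXTURE MODELS: A SHORT PROOF THAT BAYESIAN OPTIMIZATION FINDS THE MLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper computes the maximum likelihood estimator (MLE) of an elliptical mixture by Bayesian Optimization (BO), and derives the convergence of this method from the GP-UCB regret theorem. We give a direct proof that uses only compactness and Lévy's martingale theorem. It needs no regret bound, concentration inequality or information gain. In the same Gaussian process model, convergence holds almost surely, for every exploration sequence tending to infinity. We also shorten the proof of the accompanying clustering bound and remove its uniform integrability assumption. Three points in the original statements need to be made precise, and we justify each by a counterexample.

## 1 INTRODUCTION

The likelihood of a finite mixture can have many local maxima. Anonymous (n.d.), hereafter *the source paper*, proposes to maximize it with the GP-UCB algorithm and to return a maximizer of the final posterior mean. Its main result, Proposition 1, states that this output converges to the MLE, in parameter space and in Wasserstein distance. Its Proposition 2 bounds the resulting clustering error.

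The original proof invokes the regret theorem of Srinivas et al. (2012), which carries most of the work. That theorem concerns the points queried by the algorithm. The passage to the point returned by the algorithm is asserted in a footnote.

We study the returned point directly. The posterior means and standard deviations share one Lipschitz constant at all times. By compactness, each late query is close to an earlier one, so its standard deviation is small. Because the exploration weight diverges, that query nearly maximizes the standard deviation. The uncertainty therefore vanishes everywhere, and the posterior mean converges uniformly to the objective.

Section 2 fixes the setting and discusses earlier work. Section 3 states the results, and Section 4 concludes. Appendix A contains the complete proofs. Appendix B contains the counterexamples, on which the proofs do not depend.

**Notations** We write $[k]=\{1,\dots,k\}$, $\mathcal S_k$ for the permutations of $[k]$, $|\cdot|$ for the Euclidean norm, and $W_r$ for the Wasserstein distance of order $r\ge1$.

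## 2 BACKGROUND

### 2.1 Finite Mixture Models

Let $\mathcal F=\{f(\cdot;\theta):\theta\in\Theta\}$ be a family of densities on $\mathbb R^d$. The set $\Theta$ lies in a Euclidean space and carries a metric $\rho$ inducing its usual topology. Weights $\pi$ and components $\theta=(\theta_1,\dots,\theta_k)$ form a parameter $\xi=(\pi,\theta)$, with mixture density $M_\xi=\sum_a\pi_af(\cdot;\theta_a)$. Components are compared through

$$\|\theta-\theta'\|=\min_{\tau\in\mathcal S_k}\sum_{a}\rho(\theta_a,\theta'_{\tau(a)}).$$

The source paper lists five families: Gaussian, Student's t, generalized Gaussian, skewed normal and skewed Student's t. We call $\mathcal F$ *standard* if it is one of these, or any elliptical family with a fixed generator.

**Parameter Estimation.** Let $X_1,\dots,X_n$ be an i.i.d. sample from the mixture with parameter $(\pi^*,\theta^*)$. The MLE $\hat\xi^{\rm MLE}=(\hat\pi^{\rm MLE},\hat\theta^{\rm MLE})$ maximizes $L(\xi)=\sum_i\log M_\xi(X_i)$ over a fixed compact set $K\subset\mathbb R^D$ of parameters.

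**Clustering.** Let $z_i^*$ be the component that generated $X_i$. An estimate $\hat\theta$ yields labels $\hat z_i(\hat\theta)\in\arg\max_af(X_i;\hat\theta_a)$, with error

$${\rm loss}(z^*,\hat z)=\frac1n\min_{\tau\in\mathcal S_k}\sum_i\mathbb 1\{z^*_i\ne\tau(\hat z_i)\}.$$

With $f_a=f(\cdot;\theta_a^*)$, the smallest Chernoff information between two components is

$$C^*=\min_{a\ne b}\Big(-\log\inf_{0<s<1}\int f_a^sf_b^{1-s}\Big).$$

### 2.2 Bayesian Optimization

**(a) Surrogate Model.** The prior is a centered Gaussian process (GP). Its covariance $\kappa$ is either the Gaussian kernel $\kappa_0(\xi,\xi')=v\,e^{-|\xi-\xi'|^2/(2\ell^2)}$, with $v,\ell>0$ fixed, or the average $\frac1{k!}\sum_\tau\kappa_0(\xi,\tau\circ\xi')$ over relabelings. After exact evaluations $y=(L(\xi_s))_{s\le t}$, the algorithm forms

$$\mu_t(\xi)=\kappa_t(\xi)^\top\Gamma_t^{+}y,\qquad\sigma_t^2(\xi)=\kappa(\xi,\xi)-\kappa_t(\xi)^\top\Gamma_t^{+}\kappa_t(\xi).\tag{1}$$

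Here $\kappa_t(\xi)=(\kappa(\xi,\xi_s))_{s\le t}$, and $\Gamma_t^+$ is the pseudo-inverse of the Gram matrix of the queries. Both functions are continuous, and $\sigma_t(\xi_s)=0$ for $s\le t$.

**(b) Acquisition Function.** Algorithm 1 of the source paper queries and returns, respectively,

$$\xi_{t+1}\in\arg\max_K\big(\mu_t+\sqrt{\beta_t}\,\sigma_t\big),\qquad\hat\xi^T=(\hat\pi^T,\hat\theta^T)\in\arg\max_K\mu_T.\tag{2}$$

Ties are broken by any measurable rule based on the past evaluations.

**(c) Asymptotic Performance.** The regret bound of Srinivas et al. (2012) combines Gaussian tail bounds, union bounds over refining grids, an information gain identity and a spectral estimate for the kernel. It requires a calibrated sequence $\beta_t$.

Three other works are closer to our argument.

- Vazquez & Bect (2010), studying expected improvement, bound the variance at a query through its distance to earlier queries. They also use the martingale property of the posterior mean. We borrow both ideas.
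- Bect et al. (2019) show that GP posterior means and covariances converge uniformly to some limit under any sequential design, and deduce the consistency of several other acquisition rules.
- Wang (2026, Section 3.1.2) is the closest. For noisy GP-UCB with an estimated Matérn kernel, he proves $\sup\sigma_t\to0$ by rearranging the acquisition rule as in the first inequality of (7) below. He controls the two resulting terms by an information gain bound and by Gaussian concentration.

Our simplification is that one elementary inequality, (6), controls both of these terms and also supplies uniform convergence. We use none of the convergence theorems of these works.

## 3 CONVERGENCE OF BAYESIAN OPTIMIZATION TO THE MLE

### 3.1 Problem Formulation

We work in the model adopted in Section 2.2 of the source paper.

**Assumption A** (GP model). *The objective $L$ is a continuous draw from $\mathcal{GP}(0,\kappa)$ on $K$.*

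This is the usual Bayesian treatment of a black box. Probabilities refer to the prior on $L$, and the MLE is the maximizer of $L$. The source paper does not repeat the assumption in its Proposition 1, but it is a hypothesis of the regret theorem used in the proof. Without some link between $L$ and $\kappa$, the proposition is false (Appendix B.1). Remark 1 gives a version for a deterministic $L$.

Let $\mathbb E_t$ and ${\rm Var}_t$ denote conditioning on the first $t$ evaluations, and let $t=\infty$ denote conditioning on all of them. Under Assumption A, the formulas (1) are those of Gaussian conditioning:

$$\mu_t(\xi)=\mathbb E_t[L(\xi)],\qquad\sigma^2_t(\xi)={\rm Var}_t[L(\xi)].$$

Adaptivity does not affect these identities, since each query is determined by the preceding evaluations.

### 3.2 Theoretical Guarantees

**Proposition 1.** *Let Assumption A hold and let $\beta_t\to\infty$. If $\hat\theta^{\rm MLE}$ is unique up to permutations, then almost surely*

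$$\lim_{T\to\infty}\|\hat\theta^T-\hat\theta^{\rm MLE}\|=0.\tag{3}$$

*If $\hat\xi^{\rm MLE}$ is unique up to permutations and $\mathcal F$ is a standard family with finite moments of order $r\ge1$, then*

$$\lim_{T\to\infty}\mathbb E\big[W_r(M_{\hat\xi^T},M_{\hat\xi^{\rm MLE}})\big]=0.\tag{4}$$

*The same holds for any other family with finite $r$-th moments for which $\xi\mapsto M_\xi$ is $W_r$-continuous.*

The original proof uses this continuity tacitly. It is automatic for standard families (Lemma 4), and cannot be dropped for arbitrary ones (Appendix B.2).

The condition $\beta_t\to\infty$ covers the calibrated sequence required by the source paper. It also covers the sequence $\beta_t=\frac d2\log(2t)$, which that paper uses in practice but excludes from its guarantees.

**Remark 1.** Assumption A may be replaced by the condition that $L$ belongs to the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $\kappa$. Then (3) is deterministic, and the expectation in (4) is over the sample.

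We now turn to clustering, for which Assumption A is not needed.

**Proposition 2.** *Let $k\ge2$, and let $\theta\mapsto f(x;\theta)$ be continuous for almost every $x$. Let $\hat\theta^T$ be estimators with $\|\hat\theta^T-\theta^*\|\to0$ in probability. They may depend on the sample, whose size may vary with $T$. Then*

$$\limsup_{T\to\infty}\mathbb E\big[{\rm loss}(z^*,\hat z(\hat\theta^T))\big]\le(k-1)e^{-C^*}.\tag{5}$$

For distinct positive densities we have $0<C^*<\infty$, and (5) is equivalent to a bound $(k-1)e^{-(1+\eta_T)C^*}$ with $\eta_T\to0$. This is the bound with which the original proof ends. The original statement omits the factor $k-1$. The two agree for $k=2$, but the version without the factor is false in general (Appendix B.3).

When the MLE is consistent and (3) holds for each $n$, the BO estimates converge to $\theta^*$ in probability, provided the horizon grows fast enough with $n$. Proposition 2 then applies to them.

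## 4 CONCLUSION

The convergence of BO to the MLE follows from a compact search space, a diverging exploration weight, and a square-integrable Lipschitz constant. Gaussianity serves only to verify the last property and to give the formulas (1). Like the original proposition, the result gives no rate, and like the regret theorem behind it, it keeps the kernel fixed.

## REFERENCES

Anonymous. Estimation and clustering in finite mixture models: Bayesian optimization as an alternative to EM. Manuscript under double-blind review, n.d.

Julien Bect, François Bachoc, and David Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A):2883–2919, 2019.

Charles A. Micchelli, Yuesheng Xu, and Haizhang Zhang. Universal kernels. *Journal of Machine Learning Research*, 7:2651–2667, 2006.

Niranjan Srinivas, Andreas Krause, Sham M. Kakade, and Matthias W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5):3250–3265, 2012.

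Ingo Steinwart, Don Hush, and Clint Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10):4635–4643, 2006.

Aad van der Vaart and Harry van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections*, 3:200–222, 2008.

Emmanuel Vazquez and Julien Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 140(11):3088–3095, 2010.

Cédric Villani. *Optimal Transport: Old and New*. Springer, 2008.

Haowei Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

David Williams. *Probability with Martingales*. Cambridge University Press, 1991.

Dmitry Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 56:1773–1790, 2013.

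## A PROOFS

### A.1 Proof of Proposition 1

We use Lévy's theorem: for an integrable real random variable $Y$, we have $\mathbb E_t[Y]\to\mathbb E_\infty[Y]$ almost surely (Williams, 1991, Theorem 14.2).

*Proof.* Fix a countable dense set $Q\subset K$. All statements below hold almost surely.

(i) *One Lipschitz constant.* The Lipschitz constant $\Lambda$ of $L$ is square integrable (Lemma 3). By Lévy's theorem, $B=\sup_t(\mathbb E_t[\Lambda^2])^{1/2}$ is finite. Since a covariance is at most the product of the standard deviations,

$$\big(\mu_t(\xi)-\mu_t(\xi')\big)^2+\big(\sigma_t(\xi)-\sigma_t(\xi')\big)^2\le\mathbb E_t\big[(L(\xi)-L(\xi'))^2\big]\le B^2|\xi-\xi'|^2\tag{6}$$

for all $t$ and all $\xi,\xi'\in Q$. By continuity, every $\mu_t$ and every $\sigma_t$ is $B$-Lipschitz on $K$.

(ii) *The variance vanishes.* Let $d_t=\min_{s\le t}|\xi_{t+1}-\xi_s|$. Then $d_t\to0$, for otherwise the compact set $K$ would contain infinitely many points at mutual distance at least some $\varepsilon>0$. As $\sigma_t$ vanishes at past queries, $\sigma_t(\xi_{t+1})\le Bd_t$. The choice of $\xi_{t+1}$ in (2) gives, for every $\xi\in K$,

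$$\sigma_t(\xi)\le\sigma_t(\xi_{t+1})+\frac{\mu_t(\xi_{t+1})-\mu_t(\xi)}{\sqrt{\beta_t}}\le B\Big(d_t+\frac{{\rm diam}\,K}{\sqrt{\beta_t}}\Big)\longrightarrow0.\tag{7}$$

(iii) *The mean converges.* Let $\xi\in Q$. Lévy's theorem, applied to $L(\xi)$ and $L(\xi)^2$, gives ${\rm Var}_\infty[L(\xi)]=\lim_t\sigma_t^2(\xi)=0$. Hence $L(\xi)=\mathbb E_\infty[L(\xi)]=\lim_t\mu_t(\xi)$. The functions $\mu_t-L$ are $(B+\Lambda)$-Lipschitz and tend to zero on a dense subset of a compact set, so they tend to zero uniformly. Since $\hat\xi^T$ maximizes $\mu_T$,

$$0\le\max_KL-L(\hat\xi^T)\le2\max_K|\mu_T-L|\longrightarrow0.$$

(iv) *Conclusion.* Every limit point of $(\hat\xi^T)$ therefore maximizes $L$. By compactness, $g(\hat\xi^T)\to0$ for every continuous $g$ that vanishes at the maximizers. Taking $g(\xi)=\|\theta-\hat\theta^{\rm MLE}\|$ gives (3).

Now take $g(\xi)=W_r(M_\xi,M_{\hat\xi^{\rm MLE}})$, which is continuous by hypothesis or by Lemma 4. It is bounded by the diameter of the nonrandom $W_r$-compact set $\{M_\xi:\xi\in K\}$. Bounded convergence gives (4). □

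*Proof of Remark 1.* Let $V_t={\rm span}\{\kappa(\cdot,\xi_s):s\le t\}\subset\mathcal H$. By (1), $\mu_t$ is the orthogonal projection of $L$ onto $V_t$, and $\sigma_t(\xi)$ is the distance from $\kappa(\cdot,\xi)$ to $V_t$. The map $\xi\mapsto\kappa(\cdot,\xi)$ is $c$-Lipschitz for some $c$, because its increments have the same norms as the $L^2$ increments of the process in Lemma 3.

Thus $\mu_t$ and $\sigma_t$ are $B$-Lipschitz with $B=c\max(1,\|L\|_{\mathcal H})$, and (7) holds. Cauchy–Schwarz gives $|\mu_t-L|\le\|L\|_{\mathcal H}\,\sigma_t$, so $\mu_t\to L$ uniformly. The rest is unchanged. □

### A.2 Proof of Proposition 2

*Proof.* For $a\ne b$ and $\delta>0$, define the nonrandom set

$$A^{ab}_\delta=\Big\{x:\sup_{\rho(\theta,\theta^*_b)<\delta}f(x;\theta)\ge\inf_{\rho(\theta,\theta_a^*)<\delta}f(x;\theta)\Big\}.$$

It is measurable, by continuity in $\theta$ and separability of $\Theta$. When $\|\hat\theta^T-\theta^*\|<\delta$, relabel the estimate so that $\rho(\hat\theta^T_a,\theta_a^*)<\delta$ for all $a$. A point of component $a$ can then receive label $b$ only if it lies in $A_\delta^{ab}$. Hence

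$$\mathbb E[{\rm loss}]\le\mathbb P\big(\|\hat\theta^T-\theta^*\|\ge\delta\big)+\sum_a\pi_a^*\sum_{b\ne a}\int_{A_\delta^{ab}}f_a.$$

Let $T\to\infty$ and then $\delta\downarrow0$. Up to a null set, $A_\delta^{ab}$ decreases to $\{f_b\ge f_a\}$. On that set, $f_a\le f_a^sf_b^{1-s}$ for every $s\in(0,1)$. The limit of each integral is thus at most $e^{-C^*}$, which proves (5). □

### A.3 Additional Lemmas

The two remaining facts are routine and do not involve the algorithm.

**Lemma 3.** *The Lipschitz constant on $K$ of a continuous draw from $\mathcal{GP}(0,\kappa)$ is square integrable.*

*Proof.* Rescale so that $v=\ell=1$, and take $R\ge1$ with $K\subset[-R,R]^D$. For a multi-index $\alpha$ of degree $|\alpha|$, let $\phi_\alpha(\xi)=e^{-|\xi|^2/2}\xi^\alpha/\sqrt{\alpha!}$, as in Steinwart et al. (2006). Expanding $e^{\langle\xi,\xi'\rangle}$ gives $\kappa_0(\xi,\xi')=\sum_\alpha\phi_\alpha(\xi)\phi_\alpha(\xi')$. On the cube,

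$$\max(|\phi_\alpha|,|\nabla\phi_\alpha|)\le\frac{(1+|\alpha|)R^{|\alpha|}}{\sqrt{\alpha!}}\le c_\alpha:=\frac{(2R)^{|\alpha|}}{\sqrt{\alpha!}},\qquad\sum_\alpha c_\alpha=\Big(\sum_{j\ge0}\frac{(2R)^j}{\sqrt{j!}}\Big)^D<\infty.$$

Let $w_\alpha$ be independent standard normal variables. Then $S=\sum_\alpha c_\alpha|w_\alpha|$ lies in $L^2$ by the triangle inequality. So $G=\sum_\alpha w_\alpha\phi_\alpha$ converges uniformly to an $S$-Lipschitz GP with covariance $\kappa_0$. The average $\frac1{k!}\sum_\tau G(\tau\circ\xi)$ is also $S$-Lipschitz, and has the symmetrized covariance. □

**Lemma 4.** *For a standard family with finite $r$-th moments, $\xi\mapsto M_\xi$ is $W_r$-continuous on $K$.*

*Proof.* On $K$, the locations $m_a$, the shape matrices $\Sigma_a$ and their inverses are bounded, and the tail parameters lie in a compact subset of $(0,\infty)$. A skewed density is at most twice its symmetric counterpart. For each of the five listed families, all the $M_\xi$ therefore lie below one function $F$.

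For the two Student families, take $F(x)=C(1+|x|)^{-d-\nu_0}$, where $\nu_0$ is the least number of degrees of freedom on $K$. Finiteness of the moments gives $\nu_0>r$. For the other three families, take $F(x)=Ce^{-c|x|^\gamma}$ with suitable $c,\gamma>0$. In all cases $\int|x|^rF<\infty$. A coupling that leaves the common mass in place (see Villani, 2008, Chapter 6) gives

$$W_r(M_\xi,M_{\xi'})^r\le2^{r-1}\int|x|^r\,|M_\xi(x)-M_{\xi'}(x)|\,dx.$$

This tends to zero as $\xi'\to\xi$, by dominated convergence.

For a fixed generator, $M_\xi$ is the law of $m_I+\Sigma_I^{1/2}Z$. Here $Z$ is a fixed spherical vector, and $I$ is obtained by applying the quantile function of $\pi$ to an independent uniform variable. This vector is almost surely continuous at each given $\xi$ and is bounded by $C(1+|Z|)\in L^r$. Dominated convergence applies again. □

## B COUNTEREXAMPLES

### B.1 Assumption A Cannot Simply Be Dropped

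We adapt an idea that Yarotsky (2013) used for expected improvement. Take $n=k=d=1$, $K=[-4,4]$ and $v=\ell=1$. All points tie at the first step, so we may take $\xi_1=0$. Let $\beta_t>0$ grow at most polynomially, and let $\mathcal H$ be the RKHS on $\mathbb R$.

Suppose $\xi_1,\dots,\xi_t$ are distinct, and recall that

$$\sigma_t(\theta)=\sup\{|u(\theta)|:\|u\|_{\mathcal H}\le1,\ u(\xi_1)=\dots=u(\xi_t)=0\}.$$

This has two consequences.

- Differentiating the reproducing identity gives $|u^{(t)}|^2\le(2t-1)!!\le2^tt!$. Lagrange's interpolation remainder then yields $\sigma_t\le12^t/\sqrt{t!}$ on $K$.
- The function $e^{-\theta^2/2}\prod_s(\theta-\xi_s)$ lies in $\mathcal H$, so $\sigma_t(\theta)\ge c|\theta-\xi_s|$ near $\xi_s$ for some $c>0$. Since $\mu_t$ is differentiable, a past query interior to $K$ cannot maximize $\mu_t+\sqrt{\beta_t}\sigma_t$.

Put $b=\sup_{t\ge1}12^t\sqrt{\beta_t/t!}$ and $A=3(b+2)$. For $|y|\le1/A$, run the algorithm on $F=A\kappa(\cdot,y)$. Since $\|F-A\kappa(\cdot,0)\|_{\mathcal H}\le A|y|\le1$, the projection property gives $|\mu_t-F|\le1$ for $t\ge1$. As long as the queries are distinct, outside $J=(y-1,y+1)$ we have

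$$\mu_t+\sqrt{\beta_t}\,\sigma_t\le Ae^{-1/2}+1+b<A-1\le\mu_t(y).$$

By induction, the queries are distinct, and all queries and outputs lie in $J$. The run is the same for any objective equal to $F$ on $J$.

Choose a smooth even $h$ with $h(u)=Ae^{-(u-3)^2/2}$ on $[2,4]$ and $h(u)=-u^2$ for large $|u|$. Add a tall bump at the origin, so that $0$ is the unique maximizer and $[-1/A,1/A]$ carries 99% of the mass of $e^h$. With $\varepsilon=1/\int e^h$, the densities $f(x;\theta)=e^{h(x/\varepsilon-\theta)}$ form a smooth elliptical location family.

Let $\theta^*=3$ and $y=X_1/\varepsilon-3$. With probability at least $0.99$, we have $|y|\le1/A$. On that event, $L(\theta)=h(y+3-\theta)$ equals $F$ on $J$, while the unique MLE is $y+3$. Hence $|\hat\theta^T-\hat\theta^{\rm MLE}|>2$ for every $T\ge1$.

### B.2 Finite Moments Do Not Suffice for Arbitrary Families

Work under Assumption A, with $k=d=1$ and $K=\{0\}\cup\{1/j:j\ge2\}$. Let $f(\cdot;\theta)$ be the density of $(1-\theta)\mathcal N(0,1)+\theta\,\mathcal N(0,s(\theta)^2)$, with $s(\theta)\ge2$ to be chosen. All moments are finite. The joint law of the run and of the maximizer does not depend on $s$. The maximizer is almost surely unique, since $K$ is countable.

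Fix $T$. Some list of queries, followed by some output $z_T$, has positive probability. The support of a centered Gaussian measure on $C(K)$ is the closure of its RKHS (van der Vaart & van Zanten, 2008), and $\mathcal H$ is dense in $C(K)$ (Micchelli et al., 2006). The posterior support therefore contains every continuous interpolant of the observations. In particular,

$$p_{T,j}=\mathbb P(\hat\theta^T=z_T,\ \hat\theta^{\rm MLE}=1/j)>0$$

for all but finitely many $j$.

Let $m(\theta)=\int|x|f(x;\theta)\,dx$. Choose $s(1/j)$ so large that $m(1/j)\ge1/p_{T,j}$ for every $T\le j$ with $p_{T,j}>0$. Since $W_1$ dominates differences of $m$, the expectation in (4) with $r=1$ is at least $\sum_jp_{T,j}\,(m(1/j)-m(z_T))=\infty$, for every $T$.

### B.3 The Factor $k-1$ Cannot Be Omitted

Take $k=64$ equally weighted Gaussians in $\mathbb R^6$, with identity covariance and means $\{-1,1\}^6$, and let $\hat\theta^T=\theta^*$. Likelihood ratios in this location family have locally bounded second moments, so the source paper's uniform integrability assumption holds. Here $C^*=2^2/8=1/2$.

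The clustering rule reads off the signs of the coordinates. The correct label is its most likely output, with probability $\Phi(1)^6$, where $\Phi$ is the standard normal distribution function. By the law of large numbers, as $n\to\infty$,

$$\mathbb E[{\rm loss}]\longrightarrow1-\Phi(1)^6>0.64>e^{-1/2}.$$

For a large fixed $n$, the bound $e^{-(1+\eta_T)C^*}$ therefore fails for every sequence $\eta_T\to0$.
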